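# The Price of Functoriality for Geodesic Distances in Manifold Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Shiebler's functorial framework, IsoMap and its relatives fit an embedding to target distances supplied by a hierarchical clustering functor. We determine how closely these targets can approximate geodesic distance, for clustering algorithms that are functorial over non-expansive bijections. In each dimension $d\ge2$ we construct a finite-dimensional family of analytic flat tori on which a bounded number of random samples almost surely determines their geodesic distances exactly. Nevertheless, given $n$ independent uniform samples, every measurable functor has expected mean error $\Omega(n^{-2/(2d-1)}/\log^2 n)$ on some torus in the family. The proof uses a volume-preserving particle flow that increases no Euclidean distance in a random sample but increases one geodesic distance. We also prove lower bounds of order $\epsilon$ for the maximum error on worst-case $\epsilon$-dense samples, and of order $\lambda^{-2}$ for functors with stability constant $\lambda$. One family of functors attains all three bounds on closed manifolds of bounded geometry, the first up to the factor $\log^2n$ and the others up to constants. The bounds concern the targets in the objective, not the embedding that minimizes it.

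## 1 Introduction

Suppose we observe the Euclidean distances between $n$ points drawn from an unknown manifold $M$. Algorithms like IsoMap [14] replace these with **target distances**, which are meant to approximate geodesic distance on $M$, and then look for an embedding that realizes the targets. Shiebler [11] expresses the first step as a hierarchical clustering functor and proposes to build new algorithms by exchanging one such functor for another. In this paper we ask how much any exchange of this kind can achieve in two respects:

- **Accuracy**: How quickly can the targets of a functor converge to geodesic distance?
- **Stability**: How much must an accurate functor amplify perturbations of its input?

### 1.1 Functoriality

We only require functoriality over non-expansive bijections. This says that if no input distance increases, then no target distance increases. The requirement looks harmless, because a non-expansive map between manifolds cannot lengthen a path. However, a non-expansive map between finite samples need not come from such a map between the manifolds. Our lower bounds measure the size of this failure.

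### 1.2 Summary of Contributions

In Section 2 we prove our main result: in dimension $d\ge2$, no measurable functor converges faster than $n^{-2/(2d-1)}/\log^2n$ uniformly over an explicit family of analytic tori. The bound holds for the error averaged over pairs of points, on noiseless independent samples. Without functoriality the error on the same family can be zero. We also prove a bound of order $\epsilon$ for the maximum error on worst-case $\epsilon$-dense samples.

In Section 3 we show that a functor with stability constant $\lambda$ has error $\Omega(\lambda^{-2})$ on this family at every sample size. A stability constant that does not grow with $n$ therefore rules out uniform consistency.

In Section 4 we combine IsoMap with Shiebler's $k$-Path Scaling to show that these bounds are sharp, apart from the logarithmic factor.

### 1.3 Related Work

Kleinberg [10], Carlsson and Mémoli [5] and Culbertson et al. [6] show that consistency under non-expansive maps restricts which clustering algorithms exist. For example, there is no functorial projection onto cut metrics or tree metrics [6]. These results do not concern sampling or rates of convergence.

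Bernstein et al. [4] gave the first error bounds for IsoMap's graph distances. For $\epsilon$-dense samples, Arias-Castro et al. [3] obtain error $O(\epsilon)$ on manifolds isometric to convex domains. Arias-Castro and Chau [2] show that the minimax rate on $C^2$ manifolds is $\epsilon^2$, and attain it by reconstructing the surface. For random samples of $C^k$ manifolds, Aamari et al. [1] find the minimax rate $n^{-k/d}$ up to logarithms. Our bounds show that for $d\geq 2$ no functor attains these rates, and that functors gain nothing in the exponent from additional smoothness.

The closest lower bound is due to Taupin [13], who obtains the same exponent $2/(2d-1)$ for arbitrary estimators over a larger class of domains of positive reach. That argument modifies the domain in a region of length $h$ and width $h^2$ that the sample is likely to miss. Regions of this shape appear in our proof too. However, by [1] no argument based on indistinguishability can give this exponent on smooth closed manifolds. We instead use a monotone coupling, in the sense of Strassen [12], between two distributions that are easy to tell apart. To our knowledge this gives the first separation between functorial and unrestricted rates for geodesic distance. It is similar in spirit to Godunov's order barrier for monotone difference schemes [8].

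Our upper bound serves to show sharpness and uses familiar tools: paths in thin tubes, as in Díaz et al. [7], and superlinear edge costs, as in Howard and Newman [9].

### 1.4 Preliminaries on Functorial Manifold Learning

Let $\mathbf{PMet}_{bij}$ be the category of finite pseudometric spaces and non-expansive bijections. A **hierarchical $\mathbf{PMet}_{bij}$-clustering functor** $H$ assigns to a space $(X,D)$ and a strength $a\in(0,1]$ a cover $H(X,D)(a)$ of $X$ by the maximal cliques of a graph. Lowering $a$, or applying a morphism, carries each cluster into a cluster [11]. From now on **functor** means such an $H$. Its **target distances** are

$$F_H(D)_{ij}=\inf\{t\ge0 \mid x_i,x_j\text{ share a cluster of }H(X,D)(e^{-t})\}\in[0,\infty].$$

Shiebler's algorithm $MDS\circ H$ minimizes $\sum_{i,j}(F_H(D)_{ij}-\|A_i-A_j\|)^2$ over embeddings $A$. Metric Multidimensional Scaling, IsoMap, $k$-Path Scaling, $k$-Vertex-Connected Scaling and Single Linkage Scaling all have this form. The following is a version of the equivalence between weights and sieves in [6].

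**Proposition 1.** *The rule $F_H$ commutes with relabeling, and $D'\le D$ implies $F_H(D')\le F_H(D)$ entrywise. Conversely, every rule with these two properties whose values are symmetric, non-negative and zero on the diagonal equals $F_H$ for some functor $H$.*

Note that a functor may be tuned separately for each cardinality. Whenever samples are random we assume that $F_H$ is Borel measurable.

**Definition 1.1.** Fix $d\ge2$ and $K\ge1$. The class $\mathcal M(d,K)$ consists of the closed connected smooth $d$-dimensional submanifolds $M$ of Euclidean spaces, each with a probability measure $\mu$, whose geodesic distance $g$ satisfies

$$g(p,p')\le K,\qquad g(p,p')\le\|p-p'\|+K\|p-p'\|^3,\qquad \mu(B_g(p,r))\ge r^d/K$$

for all $p,p'\in M$ and $0<r\le1$.

Given points $x_1,\dots,x_n\in M$ with Euclidean distance matrix $D$, the **mean error** and **maximum error** of $H$ are the mean and maximum of $|F_H(D)_{ij}-g(x_i,x_j)|$ over $i\ne j$. A sample is **$\epsilon$-dense** if every point of $M$ is within geodesic distance $\epsilon$ of it. All proofs are in the Appendix.

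## 2 Accuracy of Manifold Learning Functors

### 2.1 A Family of Tori

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$. We represent a difference of two points of $\mathbb T$ by a vector $\Delta\in[-\pi,\pi]^d$. Let $\Xi=\{\xi\in\mathbb Z^d\mid1\le\|\xi\|_1\le2\}$. By symmetry there is $\omega>0$ with $\omega\sum_{\xi\in\Xi}\xi\xi^T=I$. Write

$$\sigma(\Delta)=(\sin\Delta_1,\dots,\sin\Delta_d),\qquad U(\Delta)=\sum_{k=1}^d(2-2\cos\Delta_k).$$

For a symmetric matrix $Q$ of operator norm $\|Q\|\le2$ and for $s\in[0,1]$, define

$$q_{Q,s}(\Delta)=\omega\sum_{\xi\in\Xi}(2-2\cos\langle\xi,\Delta\rangle)+\kappa\left(\sigma(\Delta)^TQ\,\sigma(\Delta)+14\,s\,U(\Delta)^2\right).$$

This is an even trigonometric polynomial that vanishes at $0$ and has frequencies in $\Xi\cup\{0\}$. It therefore equals $\sum_\xi\omega_\xi(2-2\cos\langle\xi,\Delta\rangle)$ with $\omega_\xi=\omega_{-\xi}=\omega+O(\kappa)$. Fix $\kappa=\kappa(d)\in(0,1/4]$ small enough that $\omega_\xi\in[\omega/2,2\omega]$ for all $Q,s,\xi$.

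**Definition 2.1.** The torus $M_{Q,s}\subset\mathbb C^\Xi$ is the image of the embedding $z\mapsto(\sqrt{\omega_\xi}\,e^{i\langle\xi,z\rangle})_{\xi\in\Xi}$ of $\mathbb T$, with the uniform measure. We write $\mathcal T_d$ for the family of these tori.

The squared Euclidean distance on $M_{Q,s}$ is $q_{Q,s}$. Its Riemannian metric is the constant matrix $I+\kappa Q$, whose eigenvalues lie in $[1/2,3/2]$. Hence its geodesic distance is $\sqrt{\Delta^T(I+\kappa Q)\Delta}$ whenever $|\Delta|\le1$.

**Proposition 2.** *There are $K_0,n_1$ depending only on $d$ such that:*

1. *$\mathcal T_d\subset\mathcal M(d,K_0)$.*
2. *A single procedure, given the Euclidean distance matrix of $n\ge n_1$ independent samples from any torus in $\mathcal T_d$, almost surely returns their exact geodesic distances.*

Any error that a functor must make on $\mathcal T_d$ is therefore caused by functoriality alone.

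We compare these tori in pairs. Fix a unit vector $\theta$, a number $h\in[0,1]$ and $Q$ with $\|Q\|\le1$. Set

$$P=I-(1+h^2)\theta\theta^T,\qquad M=M_{Q+P,1},\qquad M'=M_{Q,0}.$$

Write $\Delta=x\theta+y$ with $y\perp\theta$, and let $g,g'$ be the geodesic distances of $M,M'$. We verify in Appendix A.3 that

$$G(\Delta):=q_{Q+P,1}(\Delta)-q_{Q,0}(\Delta)\ \ge\ \kappa\left(\tfrac12|y|^2+|\Delta|^4-h^2|\Delta|^2\right),\tag{1}$$

$$g'(\Delta)-g(\Delta)\ \ge\ \kappa h^2/6\qquad\text{if }y=0\text{ and }\tfrac12\le|\Delta|\le1.\tag{2}$$

Intuitively, $M'$ is slightly longer than $M$ along $\theta$, but it is narrower and more tightly curled. Only a chord inside a needle of length $O(h)$ and width $O(h^2)$ can be longer in $M'$ than in $M$.

### 2.2 Random Samples

Call $z_1,z_2\in\mathbb T$ **admissible** if $1/2\le|z_1-z_2|\le1$. For such a pair we always take $\theta=(z_1-z_2)/|z_1-z_2|$.

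**Proposition 3.** *There are $c_0>0$ and $n_0$, depending only on $d$, with the following property. Let $n\ge n_0$, let $h=c_0n^{-1/(2d-1)}/\log n$, let $\|Q\|\le1$ and let $z_1,z_2$ be admissible. Put $Z_i=Z_i'=z_i$ for $i=1,2$. Then there is a coupling of two uniformly distributed tuples $(Z_3,\dots,Z_n)$ and $(Z'_3,\dots,Z'_n)$ in $\mathbb T^{n-2}$ such that, with probability at least $1/2$,*

$$q_{Q,0}(Z_i'-Z_j')\le q_{Q+P,1}(Z_i-Z_j)\qquad\text{for all }i,j.$$

Intuitively, at this value of $h$ a typical point has no neighbor in its needle. Many points still have one, and a single lengthened chord prevents a map from being a morphism. We repair all of these chords at once by letting nearby points attract along $\theta$ and repel in a transverse direction. This flow preserves volume, so the points remain exactly independent and uniform.

The result is a morphism from a random sample of $M$ to a random sample of $M'$ that increases the geodesic distance between the first two points. No functor can follow this increase, which gives our main result.

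**Proposition 4.** *For each $d\ge2$ there is $c>0$ such that, for every $n\ge n_0$ and every measurable functor $H$, there is a torus in $\mathcal T_d$ on which the expected mean error of $H$ from $n$ independent samples is at least*

$$c\,\frac{n^{-2/(2d-1)}}{\log^2n}.$$

### 2.3 Dense Samples

If the sample is only required to be dense, a grid and a sheared copy of it give a bound with no logarithm.

**Proposition 5.** *For each $d\ge2$ there are $c,\epsilon_0>0$ such that, for every $\epsilon\in(0,\epsilon_0]$ and every functor $H$, the maximum error of $H$ is at least $c\epsilon$ on some $\epsilon$-dense sample of some torus in $\mathcal T_d$.*

## 3 Stability of Manifold Learning Functors

**Definition 3.1.** For $\lambda\in[1,\infty)$, a functor $H$ is **$\lambda$-stable** if $F_H(D')\le F_H(D)+\lambda\|D-D'\|_\infty$ entrywise for all pseudometrics $D,D'$ on the same finite set. By convention every functor is $\infty$-stable.

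In other words, inputs that differ by $\epsilon$ have clusterings that the identity map interleaves at every scale greater than $\lambda\epsilon$. Maximal linkage, single linkage and the functors behind $k$-Path Scaling are $1$-stable, in line with Shiebler's interleaving bound [11, Proposition 8].

**Proposition 6.** *For each $d\ge2$ there is $c>0$ such that the following hold for every $\lambda$-stable functor $H$.*

1. *If $H$ is measurable, then for every $n\ge2$ its expected mean error from $n$ independent samples is at least $c\lambda^{-2}$ on some torus in $\mathcal T_d$.*
2. *For every $\epsilon>0$, its maximum error is at least $c\lambda^{-2}$ on some $\epsilon$-dense sample of some torus in $\mathcal T_d$.*

Intuitively, passing from $M$ to $M'$ increases a geodesic distance by order $h^2$, while no Euclidean distance increases by more than order $h^3$. The distances that decrease are of no help to a functor, so it must amplify the increases by order $1/h$.

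## 4 Matching the Bounds by Functorial Recombination

IsoMap sums edge lengths along a path, and $k$-Path Scaling limits the number of edges. We combine the two and replace IsoMap's threshold with a cubic penalty.

> **Algorithm 1: $k$-Path IsoMap.** The input is $(X,D)$ and $k\in\mathbb N\cup\{\infty\}$.
>
> 1. Give each pair $x_i,x_j$ the cost $\varphi(D_{ij})$, where $\varphi(t)=t+Kt^3$.
> 2. Let $F_k(D)_{ij}$ be the smaller of $K$ and the least cost of a path from $x_i$ to $x_j$ with at most $k$ edges.
> 3. Return the objective $\sum_{i,j}(F_k(D)_{ij}-\|A_i-A_j\|)^2$.

**Proposition 7.** *The rule $F_k$ gives the targets of a $4Kk$-stable functor. On every member of $\mathcal M(d,K)$, its expected maximum error from $n\geq2$ independent samples is at most $C(k^{-2}+n^{-2/(2d-1)})$, and its maximum error on any $\epsilon$-dense sample is at most $C(k^{-2}+\epsilon)$. Here $C$ depends only on $d$ and $K$.*

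Let $R_n(\lambda)$ be the infimum, over measurable $\lambda$-stable functors, of the worst expected maximum error on $\mathcal M(d,K)$ from $n$ independent samples. Let $R^\epsilon(\lambda)$ be the infimum, over $\lambda$-stable functors, of the worst maximum error on $\epsilon$-dense samples from this class.

**Proposition 8.** *For $d\ge2$, $K\ge K_0$, $\lambda\in[1,\infty]$, $n\ge n_0$ and $0<\epsilon\le\epsilon_0$, we have*

$$c\left(\lambda^{-2}+\frac{n^{-2/(2d-1)}}{\log^2n}\right)\le R_n(\lambda)\le C\left(\lambda^{-2}+n^{-2/(2d-1)}\right),$$

$$c\left(\lambda^{-2}+\epsilon\right)\le R^\epsilon(\lambda)\le C\left(\lambda^{-2}+\epsilon\right),$$

*where $c,C>0$ depend only on $d$ and $K$.*

## 5 Discussion and Future Work

We have found the limit of what recombination can do for the geodesic accuracy of $MDS\circ H$ over $\mathbf{PMet}_{bij}$. On randomly sampled surfaces, for example, the best functorial rate is $n^{-2/3}$ up to logarithms, however smooth the surface is. The unrestricted rate on $C^k$ surfaces is $n^{-k/2}$ up to logarithms [1]. An algorithm that improves on the functorial exponent must sometimes raise a target distance when its input distances only fall.

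Three questions remain open:

- We do not know whether the factor $\log^2n$ can be removed.
- Minimizing the objective might average out some of the error in the targets, so a lower bound for the embeddings needs a further argument.
- Our bounds do not cover algorithms such as UMAP that are functorial only over isometries. It would be interesting to know whether some natural category between these two admits the unrestricted rates.

## Appendix: Proofs

The positive constants $c,C$ may change from line to line. They depend only on $d$, except in A.7 and A.8, where they may also depend on $K$.

### A.1 Proof of Proposition 1

If $D'\le D$, the identity $(X,D)\to(X,D')$ is a morphism. Points that share a cluster for $D$ then share one for $D'$ at the same strength, so $F_H(D')\le F_H(D)$. The same argument, applied to a relabeling and its inverse, shows that $F_H$ commutes with relabeling.

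Conversely, given $F$, let $H(X,D)(a)$ consist of the maximal cliques of the graph $\{ij\mid F(D)_{ij}\le-\log a\}$. Morphisms and decreases of $a$ carry cliques into cliques, and $F_H=F$. ∎

### A.2 Proof of Proposition 2

Write $q=q_{Q,s}$ and $S=I+\kappa Q$. The terms with $\xi=\pm e_k$ give $q(\Delta)\ge c|\Delta|^2$. Taylor's theorem gives $q(\Delta)\ge\Delta^TS\Delta-C|\Delta|^4$. Since $g^2\le\Delta^TS\Delta$, we get $g^2-q\le Cq^2$ and hence $g-\sqrt q\le Cq^{3/2}$. The bounds on the diameter and on the measure of balls follow from $g\le2|\Delta|$. This proves (1).

For (2), divide the $\xi$-th coordinate by $\sqrt{\omega_\xi}$ and call the result $u_\xi$. The torus is cut out by the equations

$$|u_\xi|^2=1,\qquad u_{-\xi}=\overline{u_\xi},\qquad u_{\xi+\zeta}=u_\xi u_\zeta,$$

where $\xi,\zeta\in\{\pm e_1,\dots,\pm e_d\}$ and $\xi+\zeta\ne0$. So it is a common zero set of real polynomials of degree at most $2$ on $\mathbb R^{2|\Xi|}$. Let $n_1$ be the dimension of the space of all polynomials of degree at most $2$.

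A polynomial that does not vanish identically on the torus restricts to a nonzero trigonometric polynomial, so it vanishes on a null set. Consider the space of polynomials of degree at most $2$ that vanish on the points drawn so far. Until all of its members vanish on the torus, each new point almost surely lowers its dimension. After $n_1$ points its common zero set is therefore the torus.

The procedure realizes $D$ in $\mathbb R^{2|\Xi|}$, which recovers the sample up to a Euclidean isometry. It then forms this zero set and returns the geodesic distances in it. ∎

### A.3 Proof of (1) and (2)

We have $G=\kappa(\sigma^TP\sigma+14U^2)$. Let $\sigma^\perp$ be the component of $\sigma$ orthogonal to $\theta$. Then $\sigma^TP\sigma\ge|\sigma^\perp|^2-h^2|\Delta|^2$.

On $[-\pi,\pi]$ we have $|\sin t-t|\le t^2$. Thus $|\sigma-\Delta|\le|\Delta|^2$, and so $|\sigma^\perp|^2\ge|y|^2/2-|\Delta|^4$. Also $U\ge4|\Delta|^2/\pi^2$, so $14U^2\ge2|\Delta|^4$. Adding these bounds gives (1).

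For (2), note that $g'^2-g^2=-\kappa\Delta^TP\Delta=\kappa h^2|\Delta|^2$ and $g+g'\le3|\Delta|$. ∎

### A.4 Proof of Proposition 3

We choose a large constant $\Gamma\ge1$, then a small $c_0$, and then a large $n_0$. The constants $C$ do not depend on these choices. Put

$$\ell=\log n,\qquad a=\Gamma\ell^{1/2}h,\qquad b=\Gamma^2\ell^{3/2}h^2,\qquad\text{so that}\quad a/b=1/(\Gamma\ell h).$$

Use orthonormal coordinates $(x,y_1,\dots,y_{d-1})$ with $x$ along $\theta$. Define the norm

$$\|\Delta\|_*=\max(|x|/a,\ |y_1|/b,\ \dots,\ |y_{d-1}|/b),$$

and let $\mathcal C$ be its closed unit ball. Let

$$\mathcal B=\{|x|\le8\ell a,\ \ |y_1|\le8\ell b,\ \ |y_k|\le2b\text{ for }k\ge2\}.$$

For large $n$ we have $b\le a$, and $3\mathcal B$ lies in the Euclidean ball of radius $1/4$.

**Step 1: The flow.** Choose a smooth odd function $\alpha$ supported in $[-8\ell,8\ell]$ such that

$$\alpha(u)=u\text{ on }[-1,1],\qquad-\frac1{2\ell}\le\alpha'\le1,\qquad|\alpha|,|\alpha''|\le C.$$

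To construct it, let $\alpha'$ fall from $1$ to $0$ on $[1,2]$. Then cancel its integral over $[0,2]$, which is at most $2$, with a shallow negative bump on $[2,8\ell]$.

Let $\chi$ be a fixed smooth cutoff with values in $[0,1]$ that equals $1$ on $[-1,1]^{d-2}$ and is supported in $[-2,2]^{d-2}$. We evaluate it at $(y_2,\dots,y_{d-1})/b$, and take $\chi=1$ if $d=2$. Define a vector field $V$ whose only nonzero components are

$$V_x=-h^2a\,\alpha(x/a)\,\alpha'(y_1/b)\,\chi,\qquad V_{y_1}=h^2b\,\alpha'(x/a)\,\alpha(y_1/b)\,\chi.$$

It is supported in $\mathcal B$, so we can extend it periodically. Direct differentiation shows:

- $\operatorname{div}V=0$.
- $V=h^2(-x,y_1,0,\dots,0)$ on $\mathcal C$.
- $\|V\|_*\le Ch^2$, and $V$ is $Ch^2$-Lipschitz for the norm $\|\cdot\|_*$.
- $\partial_xV_x\le h^2/(2\ell)$ and $|\nabla_yV_x|\le Ch^2a/b$.

Keep $Z_1,Z_2$ fixed. Start the other points independently and uniformly, and evolve them for $t\in[0,1]$ by

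$$\dot Z_i=\sum_{k\ge3,\ k\ne i}V(Z_i-Z_k)\qquad(i\ge3).$$

This smooth vector field on $\mathbb T^{n-2}$ has divergence zero. By Liouville's theorem the tuple of points $Z'_i=Z_i(1)$, $i\geq3$, is uniformly distributed.

**Step 2: The good event.** Consider the following conditions at time $0$:

(a) For each $i\ge3$, at most $\ell$ other indices $k\ge3$ have $Z_i-Z_k\in3\mathcal B$.

(b) No $k\ge3$ has $Z_k-Z_1\in2\mathcal C$ or $Z_k-Z_2\in2\mathcal C$.

We have

$$nab^{d-1}=(\Gamma c_0)^{2d-1}\ell^{-d/2}\le(\Gamma c_0)^{2d-1}/\ell.$$

So (b) fails with probability $O(1/\ell)$. Each count in (a) is binomial with mean at most $C\ell^2nab^{d-1}$, which is at most $\ell/100$ when $c_0$ is small. By the Chernoff bound it exceeds $\ell$ with probability at most $(e/100)^\ell\le n^{-3}$. Thus both conditions hold with probability at least $1/2$ for large $n$. Assume from now on that they do.

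As long as every displacement $Z_i(t)-Z_i(0)$ lies in $\mathcal C$, condition (a) and the inclusion $\mathcal B+2\mathcal C\subset3\mathcal B$ show that each velocity has at most $\ell$ nonzero terms. Hence $\|\dot Z_i\|_*\le C\ell h^2\le1/2$. No displacement can therefore leave $\mathcal C$ by time $1$, and these bounds hold throughout. By (b), a difference $Z_i(t)-Z_j(t)$ with $j\in\{1,2\}$ and $i\neq j$ never lies in $\mathcal C$.

**Step 3: Relative velocities.** Fix a time $t$ and a pair $i\ne j$. Write $\Delta=Z_i-Z_j=(x,y)$ and $\delta=\dot Z_i-\dot Z_j=(\delta_x,\delta_y)$. We claim that $\|\delta\|_*\le C\ell h^2\|\Delta\|_*$.

If one index is $1$ or $2$, this follows from the velocity bound and $\|\Delta\|_*>1$. Otherwise, since $V(0)=0$,

$$\delta=\sum_{k\ge3}\big(V(Z_i-Z_k)-V(Z_j-Z_k)\big).$$

At most $2\ell$ terms are nonzero, so the claim follows from the Lipschitz bound. In Euclidean terms it gives

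$$|\delta|\le C\left(\ell h^2|x|+h|y|/\Gamma\right),\qquad|\delta_y|\le C\left(\Gamma\ell^2h^3|x|+\ell h^2|y|\right).\tag{3}$$

Now suppose $\Delta\in\mathcal C$, so that $i,j\ge3$. The terms $k=i$ and $k=j$ together contribute $-2h^2x^2$ to $x\delta_x$. By the bounds on $\partial_xV_x$ and $\nabla_yV_x$, every other nonzero term contributes at most $h^2x^2/(2\ell)+Ch^2(a/b)|x||y|$. Therefore

$$x\delta_x\le-h^2x^2+Ch|x||y|/\Gamma\qquad(\Delta\in\mathcal C).\tag{4}$$

**Step 4: No distance increases.** Put $Q_t=Q+(1-t)P$ and $q_t=q_{Q_t,1-t}$. Thus $q_0$ belongs to $M$ and $q_1$ belongs to $M'$. We have

$$\frac{d}{dt}\,q_t(\Delta(t))=E-G(\Delta),\qquad\text{where }E=\langle\nabla q_t(\Delta),\delta\rangle.$$

It suffices to show that $E\le G(\Delta)$.

*Case $\Delta\notin\mathcal C$.* Either $|x|>a$ or $|y|>b$. In the first case $|\Delta|^4\ge a^2|\Delta|^2$. In the second, $|y|^2/4+|\Delta|^4\ge|y||\Delta|^2\ge b|\Delta|^2$. Both $a^2$ and $b$ are at least $\Gamma^2\ell h^2$, so (1) gives

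$$G\ge\kappa\left(|y|^2/4+(\Gamma^2\ell-1)h^2|\Delta|^2\right).$$

On the other hand, (3) gives

$$E\le C|\Delta||\delta|\le C\ell h^2|\Delta|^2+C|y|^2/\Gamma.$$

So $E\le G$ when $\Gamma$ is large.

*Case $\Delta\in\mathcal C$.* Let $S=I+\kappa Q_t$ and $N=h^2|\Delta|^2+|y|^2$. Since $\nabla q_t(\Delta)=2S\Delta+O(|\Delta|^3)$,

$$E\le2\langle S\theta,\theta\rangle\,x\delta_x+C\left(|x||\delta_y|+|y||\delta|+|\Delta|^3|\delta|\right).$$

We have $h|\Delta||y|\le N$ and $|\Delta|\le Ca$. By (3), the three terms in parentheses are therefore at most $C\Gamma\ell^2hN$, $C\ell hN$ and $C\Gamma^2\ell^2h^2N$. Each coefficient of $N$ tends to zero as $n\to\infty$.

Also $2\langle S\theta,\theta\rangle\in[1,3]$ and $x^2=|\Delta|^2-|y|^2$. For large $\Gamma$ and then large $n$, (4) gives

$$E\le-h^2|\Delta|^2+\left(C/\Gamma+o(1)\right)N\le-h^2|\Delta|^2+\frac\kappa2N\le\kappa\left(\tfrac12|y|^2-h^2|\Delta|^2\right)\le G.$$

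Integrating over $t\in[0,1]$ completes the proof. ∎

### A.5 Proofs of Propositions 4 and 6

**Averaging.** Fix $H$ and $n$. Let $e(Q,s;z)$ be the expected error of $H$ on the pair $(1,2)$ for a sample from $M_{Q,s}$, conditioned on the first two points having coordinates $z=(z_1,z_2)$. By exchangeability and Proposition 1, its average over $z$ is the expected mean error on $M_{Q,s}$. Let $R$ be the supremum of the expected mean error over $\mathcal T_d$.

Suppose that, for some $h$ and $\eta$, all admissible $z$ and all $\|Q\|\le1$ satisfy

$$e(Q,0;z)+e(Q+P,1;z)\ge\eta.\tag{5}$$

We claim that $R\ge c\eta$. The matrix $P$ depends on $z$, and we remove this dependence by integrating over the unit ball $\mathcal Q$ of symmetric matrices. Since $\mathcal Q+P\subset2\mathcal Q$,

$$\int_{\mathcal Q}e(Q,0;z)\,dQ+\int_{2\mathcal Q}e(Q,1;z)\,dQ\ge\eta\operatorname{vol}(\mathcal Q).$$

Averaging over $z$ gives $(1+2^{d(d+1)/2})R\ge\eta\Pr(z\text{ is admissible})$, which proves the claim.

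**Proposition 4.** Let $D,D'$ be the distance matrices of the coupled samples in Proposition 3. With probability at least $1/2$ we have $D'\le D$, and then $F_H(D')_{12}\le F_H(D)_{12}$. By (2), the two errors on the pair $(1,2)$ then sum to at least $\kappa h^2/6$. So (5) holds with $\eta=\kappa h^2/12$. ∎

**Proposition 6.** We may assume $\lambda<\infty$. Use the same points of $\mathbb T$ on $M$ and $M'$, with $z_1,z_2$ admissible. By (1), a distance can increase only when $0<|\Delta|<h$. It then increases by at most

$$\kappa h^2|\Delta|^2\big/\sqrt{q_{Q,0}(\Delta)}\le C_1h^3$$

for a constant $C_1\ge1$. The entrywise maximum of $D$ and $D'$ is thus a pseudometric within $C_1h^3$ of $D$, so

$$F_H(D')\le F_H(\max(D,D'))\le F_H(D)+C_1\lambda h^3.$$

Take $h=\kappa/(12C_1\lambda)$. By (2), the two errors on the pair $(1,2)$ sum to at least $\kappa h^2/12$, whatever the other points are. For random points this gives (5), and hence the first claim. Choosing the points to be $\epsilon$-dense in both tori gives the second. ∎

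### A.6 Proof of Proposition 5

Take $Q=0$, $\theta=e_1$ and $h=0$. Let $X\subset\mathbb T$ be the grid of spacing $\beta$, where $2\pi/\beta$ is an integer. For a small constant $c_1$ put $\rho=c_1\sqrt\beta$, and define the shear

$$\psi(z)=z+\rho\sin(\langle z,e_2\rangle)\,e_1.$$

We can choose $\beta$ comparable to $\epsilon$ so that $X$ is $\epsilon$-dense in $M$ and $\psi(X)$ is $\epsilon$-dense in $M'$.

The shear changes a difference $\Delta=(x,y)$ by a vector of length at most $\rho|y|$. It therefore increases $q_{0,0}$ by at most $C\rho|\Delta||y|$. On the grid either $y=0$ or $|y|\ge\beta$, so (1) gives

$$G\ge\tfrac\kappa2\max(|y|^2,|\Delta|^4)\ge\tfrac\kappa2|y|^{3/2}|\Delta|\ge\tfrac\kappa2\sqrt\beta\,|y||\Delta|.$$

For small $c_1$, the map $\psi$ is thus a non-expansive bijection from $X\subset M$ to $\psi(X)\subset M'$.

For small $\epsilon$ there is a grid point $z=(u,v,0,\dots,0)$ with $u\in[1/2,3/4]$ and $v\in[\rho/2,\rho]$. Then

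$$g'(\psi(z),\psi(0))^2-g(z,0)^2=(u+\rho\sin v)^2-u^2-\kappa v^2\ge\rho\sin v-v^2/4\ge\rho^2/8.$$

So this geodesic distance increases by at least $c\epsilon$, while its target does not increase. One of the two samples has error at least $c\epsilon/2$. ∎

### A.7 Proof of Proposition 7

The rule $F_k$ satisfies the conditions of Proposition 1. Replacing $\varphi$ with $\min(\varphi,K)$ does not change it, and $\min(\varphi,K)$ is $(1+3K)$-Lipschitz. So the functor is $4Kk$-stable. Definition 1.1 and the triangle inequality for $g$ give $F_k\ge g$ on every sample. It remains to find cheap paths.

**A deterministic estimate.** Let $r\ge K/k$ be positive. We will prove error bounds of the form $Cr^2$. Since the error never exceeds $K$, we may assume that $r$ is smaller than any given constant.

Let $p,p'$ be sample points with $g(p,p')=s$. If $s<r$, a single edge costs at most $s+Kr^3$. Otherwise let $J=\lfloor s/r\rfloor\le K/r\le k$, and let $\gamma$ be a unit-speed shortest path from $p$ to $p'$. For $0<j<J$ consider the arcs

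$$I_j=\gamma\big([js/J-r/4,\ js/J+r/4]\big).$$

Suppose there are sample points $p_j$ and points $\gamma_j\in I_j$ with $g(p_j,\gamma_j)\le t_j\le r$. We claim that

$$F_k(p,p')\le s+Cr^2+\frac Cr\sum_{0<j<J}t_j^2.\tag{6}$$

Put $p_0=\gamma_0=p$ and $p_J=\gamma_J=p'$. Write $v_j=\gamma_j-\gamma_{j-1}$, $u_j=v_j/|v_j|$ and $w_j=p_j-\gamma_j$. Consecutive points $\gamma_j$ are at geodesic distance between $r/2$ and $5r/2$, so $r/4\le|v_j|\le3r$. Since $\gamma$ is a shortest path,

$$|v_j|+|v_{j+1}|\le g(\gamma_{j-1},\gamma_{j+1})\le|v_j+v_{j+1}|+Cr^3.$$

It follows that

$$|v_j||v_{j+1}|\,|u_j-u_{j+1}|^2=(|v_j|+|v_{j+1}|)^2-|v_j+v_{j+1}|^2\le Cr^4,$$

so $|u_j-u_{j+1}|\le Cr$. Now apply the inequality $|v+w|\le|v|+\langle v/|v|,w\rangle+|w|^2/(2|v|)$ to each edge and sum by parts:

$$\sum_{j=1}^J|p_j-p_{j-1}|\le s+\sum_{0<j<J}\langle u_j-u_{j+1},w_j\rangle+\frac Cr\sum_{0<j<J}t_j^2.$$

Each inner product is at most $Crt_j\le C(r^3+t_j^2/r)$, and the cubic part of each edge cost is at most $Cr^3$. Since $J\le K/r$, this proves (6).

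**Dense samples.** Take $r=\max(K/k,\sqrt\epsilon)$ and $t_j=\epsilon$. Then (6) bounds the error by $C(r^2+\epsilon^2/r^2)\le Cr^2$.

**Random samples.** We may assume that $n$ is large. Put

$$h=n^{-1/(2d-1)},\qquad r=\max(K/k,h),\qquad\tau=(nr)^{-1/(d-1)}\le h^2.$$

Let $L=C_2\log n$ for a large constant $C_2$. For large $n$ we have $L\tau\le r/8$.

Condition on two sample points $p,p'$. Let $t_j$ be the geodesic distance from $I_j$ to the other $n-2$ points. For $t\le r/8$, the $t$-neighborhoods of the arcs are disjoint. Each contains at least $r/(6t)$ disjoint balls of radius $t$, so it has measure at least $crt^{d-1}$. For any set $S$ of indices and any numbers $b_j\in[0,L]$, it follows that

$$\Pr(t_j>b_j\tau\text{ for all }j\in S)\le\prod_{j\in S}\exp(-c\,b_j^{d-1}).\tag{7}$$

In particular, all $t_j$ are at most $L\tau$ except with probability $n^{-3}$.

Let $W_j=\min(t_j/\tau,L)^2$. Integrating (7) against $\prod_{j\in S}2b_j\,db_j$ gives $\mathbb E\prod_{j\in S}W_j\le C_3^{|S|}$ for a constant $C_3$. Since $e^u\le1+2u$ on $[0,1]$,

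$$\mathbb E\exp\Big(\sum_jW_j/L^2\Big)\le(1+2C_3/L^2)^J\le\exp(2C_3J/L^2).$$

By Markov's inequality, $\sum_jW_j\le2C_3J+3L^2\log n$ except with probability $n^{-3}$. Outside the two exceptional events,

$$\frac1r\sum_jt_j^2\le Ch^4\left(\frac1{r^2}+\frac{\log^3n}{r}\right)\le Cr^2.$$

By (6) and a union bound over pairs, the maximum error is at most $Cr^2$ with probability at least $1-1/n$. It is always at most $K$, and $1/n\le r^2$, so its expectation is at most $Cr^2$. ∎

### A.8 Proof of Proposition 8

The lower bounds follow from Propositions 2, 4, 5 and 6, because the maximum error is at least the mean error. For the upper bounds, apply Proposition 7 with $k=\lfloor\lambda/(4K)\rfloor$ if $4K\le\lambda<\infty$, and with $k=\infty$ if $\lambda=\infty$. If $\lambda<4K$, the rule $F=0$ has error at most $K\le C\lambda^{-2}$. ∎
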